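\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\paragraph}[1]{\smallskip\noindent{\bf #1}}

\begin{document}
\title{\Large\bf On the Optimal Trade-off between Backups and Convergence\\ in Online Learning with Approximate Fault Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An online learner that crashes loses everything it has learned since its last backup. Cheng, Huang, and Lee showed that stochastic gradient descent in their AF-Stream system has regret $O(k\sqrt T)$ on $T$ items with $k$ failures, with no bound on the number of backups. We determine the best possible regret, up to absolute constants, for every number of failures and every backup budget $B$. For Lipschitz convex losses on a bounded domain it is
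\[
\Theta\Big(\sqrt{T+\tfrac{kT}{B}\log\big(2\min\{B,T/k\}\big)}\Big).
\]
The upper bound comes from \emph{sampled recovery}, an efficient scheme that estimates the lost gradients from a backup taken at a random time. The lower bound, including its logarithm, holds for backups of any size and for any rule that triggers them. Consequently, the average regret can be made to vanish exactly when $k=o(BT)$. For $k\le\sqrt T$, the failure-free rate takes $\Theta(k\log 2k)$ backups. We also determine the optimal regret of deterministic schemes, which need $\Theta(k^2)$ backups for the same rate.
\end{abstract}

\section{Introduction}

Learning on data streams runs for a long time on machines that can fail. The model is kept in volatile memory, and items are usually discarded once processed. Exact recovery therefore requires continual writes to reliable storage. \emph{Approximate fault tolerance}, introduced by Huang and Lee in AF-Stream~\cite{HL16}, saves most of these writes by accepting some error at each recovery.

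Cheng, Huang, and Lee~\cite{CHL18} analyzed the effect of such errors on stochastic gradient descent (SGD). Their main theorem states that the average regret on $T$ items tends to zero after $k\ll T$ failures. It rests on the regret bound
\begin{equation}\label{eq:source}
O\big(H(\Theta^2+\alpha L^2)\big)+F^2k\sqrt T+(H^2+F^2)\sqrt T .
\end{equation}
Here $H$ bounds the gradients, $\sqrt2F$ bounds the diameter, $\Theta$ and $L$ are the thresholds on state divergence and on lost items, and $\alpha$ bounds the effect of one item. The bound is sublinear only for $k=o(\sqrt T)$, and it does not say how many backups are issued. The later analyses known to us also add up one error term per recovery (\S\ref{sec:related}).

We ask for the smallest regret that any learner can achieve with $k$ failures and $B$ backups, and we answer this question up to constant factors. We make four contributions.

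First, we design \emph{sampled recovery}, which modifies both the update rule and the backup rule. Its expected regret is $O(\sqrt{T(1+k\Lambda/B)})$, where $\Lambda=\log_2(2\min\{B,T/k\})$. It uses one gradient per item and stores logarithmically many vectors.

Second, we prove a matching lower bound for all randomized learners. In particular, the factor $\Lambda$ cannot be removed.

Third, we give a version for unbounded streams that knows neither $T$ nor $k$.

Finally, we show that the optimal deterministic regret is $\Theta(\sqrt T+\min\{k\sqrt{T/B},\sqrt{kT}\})$ for $B\le T/400$. Hence no choice of thresholds in a deterministic rule, such as that of AF-Stream, attains the randomized trade-off.

The results are theoretical. We do not optimize constants, and we report no experiments.

\section{Online Learning under Failures}

\subsection{Model}\label{sec:model}

We use the convexity, Lipschitz, and diameter assumptions of~\cite{CHL18}. The states form a compact convex set $\K\subset\mathbb R^d$ of Euclidean diameter $D>0$. Item $t$ defines a convex loss $f_t$ whose subgradients have norm at most $H$.

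A \emph{worker} has volatile memory and reliable storage. In round $t$ it outputs a state $S_t\in\K$, receives $f_t$, and updates its memory. It may then issue a \emph{backup}, that is, one write to storage. A \emph{failure} happens between two rounds and erases the memory. The worker can always read its storage, and it is told the index $t$ of the current round. Its regret is
\[
R_T=\sum_{t=1}^T f_t(S_t)-\sum_{t=1}^T f_t(S^*),\qquad S^*\in\arg\min_{S\in\K}\sum_{t=1}^Tf_t(S).
\]
An \emph{input} consists of the losses and the failure times. It may depend on the worker's algorithm, but not on its random bits. Let $R^*(T,k,B)$ be the infimum, over workers that issue at most $B$ backups, of the supremum of $\E R_T$ over inputs with at most $k$ failures. Define $R^*_{\rm det}(T,k,B)$ in the same way for deterministic workers.

Two points of accounting differ from~\cite{CHL18}. We charge each item to the state in service when it arrives, whereas their proof charges rolled-back items to the checkpoint. Also, our rounds are the items that get processed. AF-Stream separately ensures that at most $L$ items are lost before processing. Our upper bounds hold against every fixed comparator, so counting those items adds at most $HDL$. The item backups that enforce the limit $L$ are not counted in $B$.

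\subsection{Motivation}

Regret must be considered together with the number of backups. Indeed, the factor $k$ in~\eqref{eq:source} is easy to remove if backups are free. In projected SGD with step $1/\sqrt t$, a rollback by distance $\theta_i$ raises $\frac12\|S-S^*\|^2$ by at most $D\theta_i$. It thus adds at most $D\theta_i\sqrt T$ to the standard bound~\cite{Zin03}. AF-Stream halves its threshold after each failure, so $\sum_i\theta_i\le\Theta$. However, after $O(\log T)$ failures the threshold is smaller than one gradient step, and every item can then trigger a backup.

At the other extreme, projected SGD with step $D/(H\sqrt t)$ has regret at most $\frac32HD\sqrt n$ over $n$ rounds~\cite{Zin03}. Restarting it after each failure needs no backups and, by Cauchy--Schwarz, gives
\begin{equation}\label{eq:restart}
R_T\le\tfrac32HD\sqrt{(k+1)T}.
\end{equation}
Our subject is the range between these extremes.

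\section{Sampled Recovery Design}\label{sec:design}

We rescale so that $H=D=1$, and write $\Pi$ for the projection onto $\K$.

\subsection{Architecture}

The parameters are two powers of two, $h$ and $m=2^Jh$ with $J\ge0$, and step sizes $\rho_1\ge\rho_2\ge\dots>0$. We divide the stream into \emph{blocks} of $m$ rounds. Failures cut each block into \emph{segments}. The segment that contains the last round of the block is \emph{final}, and the others are \emph{lost}. Within a segment, rounds are numbered locally from 1.

Throughout block $b$, storage holds a fixed \emph{anchor} $w_b\in\K$, with $w_1$ arbitrary. When the block ends, the anchor takes a gradient step using an estimate of the block's gradient sum. This estimate has large variance only if the gradients in lost segments have a persistent direction on some time scale. A learner can profit from such a direction while it lasts. The worker therefore adds a volatile \emph{correction} $y_t$, whose profit pays for the variance before the failure occurs. It outputs
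\[
S_t=\Pi(z_t),\qquad z_t=w_b-100\rho_bm\,y_t .
\]

We handle the projection by the surrogate gradients of~\cite{CO18,Cut20}. Let $\nabla_t$ be a subgradient of $f_t$ at $S_t$. Let $e_t$ be the unit vector along $z_t-S_t$, or $0$ if $z_t=S_t$. Put
\[
g_t=\nabla_t+\max\{0,-\ip{\nabla_t}{e_t}\}\,e_t .
\]
Then $\|g_t\|\le1$ and $\ip{g_t}{e_t}\ge0$. Also $\ip{e_t}{S_t-u}\ge0$ for every $u\in\K$. Hence
\begin{equation}\label{eq:surrogate}
f_t(S_t)-f_t(u)\le\ip{\nabla_t}{S_t-u}\le\ip{g_t}{S_t-u}\le\ip{g_t}{z_t-u}.
\end{equation}
For an interval $I$ of rounds, we write $G_I=\sum_{t\in I}g_t$.

\subsection{Volatile State}

For $0\le i\le J$, let $\ell_i=2^ih$. The \emph{cells of level $i$} are the local intervals $(j\ell_i,(j+1)\ell_i]$ for integers $j\ge0$. The following two structures are reset at the start of each segment.

\paragraph{Summary.} The worker keeps an exponential histogram~\cite{DGIM02} of the gradients. New rounds fill cells of level 0. Whenever a level holds three complete cells, the two oldest merge into one cell of the next level. After $n$ rounds, this gives a partition $P(n)$ of $(0,n]$ into \emph{pieces}, and the worker stores $G_I$ for each piece $I$.

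Explicitly, let $r(n)=\lfloor\log_2(\lfloor n/h\rfloor+1)\rfloor$, and write $\lfloor n/h\rfloor=\sum_{i<r(n)}c_i2^i$ with $c_i\in\{1,2\}$. From left to right, $P(n)$ has $c_i$ cells of level $i$ for $i=r(n)-1,\dots,0$. If $h\nmid n$, it ends with an incomplete cell of level 0. For a piece $I$ of level $i$, we put $\ell_I=\ell_i$.

\paragraph{Correction.} The worker keeps one betting account per level, in the manner of coin betting~\cite{MO14,OP16}. Initially $W_J=\frac12$ and $W_i=2^{-i-2}$ for $i<J$. Suppose that $j$ rounds of the current level-$i$ cell have been processed, with gradient sum $G$. Set $v_i=G/(\ell_i+j+1)$ and $\beta_i=\tanh(\|v_i\|)\,v_i/\|v_i\|$, with $\beta_i=0$ if $v_i=0$. The correction is
\[
y_t=\sum_iW_i\beta_i\Big/\sum_iW_i .
\]
Once $g_t$ is known, each $W_i$ is multiplied by $1+\ip{\beta_i}{g_t}>0$. Then every account $i\ge1$ whose cell has just ended passes half of its wealth to account $i-1$. These transfers are simultaneous.

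\subsection{Backup and Recovery}

Each block has at most three backups. Those that fall in the same round are combined.

\paragraph{Snapshot.} In one uniformly random round of the block, the worker saves its summary and the starting index of its segment. To choose this round, it takes the snapshot in the $j$-th round of the block with probability $1/(m-j+1)$, unless storage shows that the block already had one. Failures do not affect this distribution.

\paragraph{Recovery.} Suppose that a restarted worker finds an unprocessed snapshot, taken at local time $U$. The current index gives it the length $n$ of the lost segment, and hence the partition $P(n)$. For a piece $I\in P(n)$ with last round $e(I)$, define its \emph{age} as $a_I=n-e(I)+1$. Call $I$ \emph{kept} if it is complete and $a_I\ge\ell_I/2$, and \emph{dropped} otherwise. The worker computes
\begin{equation}\label{eq:Z}
Z=\sum_{I\text{ kept},\ e(I)\le U}\frac m{a_I}\,G_I .
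\end{equation}
Complete cells only ever merge, so each $I$ in this sum is a union of pieces of $P(U)$. The snapshot therefore determines $Z$. In its first round, the worker saves $Z$ and $n$ and marks the snapshot as processed. If the snapshot falls in the final segment, we set $Z=0$.

\paragraph{Commit.} In the last round of the block, the worker knows the gradient sum $G_{\rm fin}$ of the final segment. It clears the snapshot data and saves
\[
w_{b+1}=\Pi(w_b-\rho_b\widehat G_b),\qquad \widehat G_b=G_{\rm fin}+Z .
\]

Each round takes one subgradient, at most two projections, and $O(d\log2m)$ further operations. The memory and each backup hold $O(\log 2m)$ vectors and scalars.

\section{Convergence of Online Learning}

All constants in the following theorems are absolute. In particular, they do not depend on $d$ or $\K$. The first theorem is our main result.

\begin{theorem}\label{thm:main}
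Let $1\le k<T$ and $1\le B\le T$ be integers, and let $\Lambda=\log_2(2\min\{B,T/k\})$. Then
\[
R^*(T,k,B)=\Theta\Big(HD\sqrt{T\,(1+k\Lambda/B)}\Big).
\]
Sampled recovery attains the upper bound for $B\ge6$, and restarting attains it for $B\le5$.
\end{theorem}
\noindent{\bf Proof.} Appendix~\ref{app:upper} proves the upper bound, and Appendix~\ref{app:lower} proves the lower bound.

\paragraph{Remarks.} Since $1\le\Lambda\le\log_2(2BT/k)$, we have $R^*/T\to0$ as $T\to\infty$ if and only if $k=o(BT)$. Any budget that tends to infinity thus gives convergence, even with a failure after every item. The failure-free rate $O(HD\sqrt T)$ is attainable if and only if $B=\Omega(k\Lambda)$, or equivalently $B=\Omega(k\log(2\min\{k,T/k\}))$.

\smallskip
The parameters in Theorem~\ref{thm:main} depend on $T$ and $k$. In the next theorem, the user chooses only the backup period.

\begin{theorem}\label{thm:anytime}
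For each power of two $m$, there is a version of sampled recovery with the following property. For all $1\le k<T$, if the first $T$ rounds contain at most $k$ failures, then it issues at most $3\lceil T/m\rceil$ backups in those rounds, and
\[
\E R_T=O\Big(HD\big(m+\sqrt{T+km\log(2T/k)}\big)\Big).
\]
For $m\ge4$ and $T\ge m^2$, this is $O(R^*(T,k,3\lceil T/m\rceil))$.
\end{theorem}
\noindent{\bf Proof.} See Appendix~\ref{app:upper}.

\smallskip
The last theorem shows that randomization is necessary.

\begin{theorem}\label{thm:det}
For integers $1\le k<T$ and $1\le B\le T/400$,
\[
R^*_{\rm det}(T,k,B)=\Theta\Big(HD\big(\sqrt T+\min\{k\sqrt{T/B},\sqrt{kT}\}\big)\Big).
\]
\end{theorem}
\noindent{\bf Proof.} See Appendix~\ref{app:det}.

\paragraph{Example.} Let $k=\sqrt T$. The bound~\eqref{eq:source} is then linear in $T$. Sampled recovery has regret $O(\sqrt T)$ with $O(\sqrt T\log T)$ backups, and no worker achieves this with $o(\sqrt T\log T)$ backups. A deterministic worker needs $\Omega(T)$ backups.

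\section{Related Work}\label{sec:related}

\paragraph{Convergence after approximate recovery.} The closest work is~\cite{CHL18}. Qiao et al.~\cite{QAZX19} treat recoveries as perturbations and bound the number of extra iterations, mainly for linearly convergent methods. LayerCheck~\cite{Sun26} gives a regret analysis of Adam with stale layers. It adds an $O(\sqrt T)$ term per recovery, and so keeps the rate for a fixed number of failures. Lin and Sun~\cite{LS26} measure how much optimizer state must survive a failure. These works study particular recovery schemes. We know of no earlier minimax bound in terms of both failures and backups.

\paragraph{Learning with limited resources.} With a failure after every round, the worker retains information only from the $B$ rounds in which it writes. This resembles label-efficient prediction~\cite{CLS05}, and Theorem~\ref{thm:main} gives the known rate $T/\sqrt B$ of that problem at $k=T-1$. For smaller $k$, the worker also learns from items that it never saves, and it does not know when it will forget them. Limits on switching~\cite{SK21} and on memory size~\cite{PR23} restrict other resources.

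\paragraph{Techniques.} We take the surrogate gradient from~\cite{CO18,Cut20} and the summary from~\cite{DGIM02}. Lemma~\ref{lem:cell} is a standard exponential-potential argument~\cite{MO14,OP16}. Profiting from local trends at little cost appears in~\cite{KP11}, and learners on dyadic intervals appear in~\cite{DGS15,JOWW17}. The estimator~\eqref{eq:Z} uses inverse-probability weights. Huang, Yi, and Zhang~\cite{HYZ12} likewise use unbiased estimates to save a square root in distributed counting. What is new in our upper bound is that betting profits cancel the variance of recovery. Our lower bounds follow the usual hidden-sign method, with new input distributions and a new bound on the information carried by a backup.

\section{Conclusions}

We have determined, up to constants, how the regret of online convex learning depends on the numbers of failures and backups, for both randomized and deterministic workers. For $k\le\sqrt T$, random backup times reduce the cost of the failure-free rate from $\Theta(k^2)$ to $\Theta(k\log 2k)$ backups. Our model has one learner and counts writes. Budgets measured in bits, and several workers with stale updates, remain open.

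\appendix

\section{Proofs of the Upper Bounds in Theorems~\ref{thm:main} and~\ref{thm:anytime}}\label{app:upper}

We use the notation of \S\ref{sec:design}, with $H=D=1$. Define the \emph{energy} of a segment of length $n$ by
\[
Q=\sum_{I\in P(n)}\|G_I\|^2/\ell_I .
\]
Lemmas~\ref{lem:cell} and~\ref{lem:profit} bound the profit of the correction from below in terms of $Q$. Lemma~\ref{lem:variance} bounds the recovery error from above in terms of $Q$.

\begin{lemma}\label{lem:cell}
If $I$ is an initial part of a level-$i$ cell, possibly the whole cell, then
\[
\prod_{t\in I}(1+\ip{\beta_i}{g_t})\ge2^{-1/2}\exp\big(\|G_I\|^2/(4\ell_i)\big),
\]
where $\beta_i$ takes its current value in each round.
\end{lemma}
\begin{proof}
Suppose that $j$ rounds of the cell have sum $G$, and let $g$ be the next gradient. Put $N=\ell_i+j$ and $v=G/(N+1)$. Convexity gives $e^{cx}\le\cosh c+x\sinh c$ for $|x|\le1$. Therefore
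\[
e^{\ip vg}\le\cosh(\|v\|)(1+\ip{\beta_i}g)\le e^{\|v\|^2/2}(1+\ip{\beta_i}g).
\]
Expanding $\|G+g\|^2$ and using $\frac1{N+1}+\frac1{(N+1)^2}\le\frac1N$, we get
\[
\exp\Big(\frac{\|G+g\|^2}{2(N+1)}\Big)\le\exp\Big(\frac{\|G\|^2}{2N}+\frac1{2(N+1)}\Big)(1+\ip{\beta_i}g).
\]
Multiply these inequalities over the rounds of $I$. The claim follows from $\ell_i+|I|\le2\ell_i$ and $\sum_{j=1}^{\ell_i}1/(\ell_i+j)\le\ln2$.
\end{proof}

\begin{lemma}\label{lem:profit}
In a segment with length $n$, gradient sum $G$, and energy $Q$,
\[
\sum_t\ip{g_t}{y_t}\ge\max\Big\{\frac Q4-3(r(n)+1),\ \frac{\|G\|^2}{4m}-2\Big\}.
\]
\end{lemma}
\begin{proof}
The total wealth starts at no more than 1. Round $t$ multiplies it by $1+\ip{g_t}{y_t}$, and transfers preserve it. So $\sum_t\ip{g_t}{y_t}\ge\ln W$, where $W$ is the total wealth after round $n$.

Account $J$ passes nothing on until its cell of length $m\ge n$ ends. By Lemma~\ref{lem:cell}, $W\ge2^{-3/2}e^{\|G\|^2/(4m)}$. This gives the second bound.

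For the first bound, let $r=r(n)$. Go through the at most $2r+1$ pieces of $P(n)$ from left to right. During each piece, follow the account of that piece's level. The first account starts with at least $2^{-r-2}$. The followed account passes nothing on in the interior of a piece $I$, and incoming transfers only increase it. It thus grows during $I$ by a factor of at least $2^{-1/2}e^{\|G_I\|^2/(4\ell_I)}$. The next piece has the same level or is one level lower. In both cases, its account starts with at least half of the wealth just reached. Hence
\[
W\ge2^{-r-2}\cdot2^{-2r}\cdot2^{-(2r+1)/2}\,e^{Q/4}\ge e^{Q/4-3(r+1)}.\qedhere
\]
\end{proof}

The states output in a block do not depend on that block's snapshot time. Once we condition on the earlier blocks, all gradients of block $b$ are therefore fixed, and its snapshot time is uniform. We write $\E_b$ for this conditional expectation.

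\begin{lemma}\label{lem:variance}
Consider a lost segment of block $b$ with gradient sum $G$ and energy $Q$. Let $Z'=Z$ if the snapshot falls in this segment, and $Z'=0$ otherwise. Then
\[
\E_b\|Z'\|^2\le24mQ,\qquad \|G-\E_bZ'\|\le\sqrt h\,(1+Q/2).
\]
If $h=1$, then $\E_bZ'=G$.
\end{lemma}
\begin{proof}
A kept piece $I$ contributes to $Z'$ exactly when the snapshot falls in the last $a_I$ rounds of the segment. These events are nested and have probabilities $a_I/m$. Hence $\E_bZ'=\sum_{I\text{ kept}}G_I$. Put $\gamma_I=\|G_I\|/\sqrt{\ell_I}$, and let $i(I)$ be the level of $I$. Since $a_I\ge\ell_I/2$ for kept pieces,
\[
\E_b\|Z'\|^2=m\sum_{I,I'\text{ kept}}\frac{\ip{G_I}{G_{I'}}}{\max\{a_I,a_{I'}\}}
\le2m\sum_{I,I'\text{ kept}}\gamma_I\gamma_{I'}\,2^{-|i(I)-i(I')|/2}.
\]
Each level has at most two kept pieces, and $2\sum_{j\in\mathbb Z}2^{-|j|/2}<12$. The first claim now follows from $\gamma_I\gamma_{I'}\le(\gamma_I^2+\gamma_{I'}^2)/2$.

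A piece of level $i\ge1$ is followed by a complete cell of level $i-1$, so it is kept. A piece of level 0 is kept if a complete cell follows it. Thus at most two pieces are dropped, both of level 0. Each satisfies $\|G_I\|=\sqrt h\,\gamma_I\le\sqrt h\,(1+\gamma_I^2)/2$, which gives the second claim. If $h=1$, all pieces are complete and have age at least 1, so none is dropped.
\end{proof}

For the analysis, we complete the last block with zero losses and no failures. There are $M=\lceil T/m\rceil$ blocks. Define
\[
C_b=m+m\sum(r(n)+1),
\]
where the sum has one term for each lost segment of block $b$, and $n$ is that segment's length. There are at most $k$ lost segments, their total length is at most $T$, and $r(n)+1\le\log_2(2+2n/h)$. By concavity,
\begin{equation}\label{eq:C}
\sum_{b=1}^MC_b\le T+m+km\log_2\Big(2+\frac{2T}{kh}\Big).
\end{equation}

\begin{lemma}\label{lem:master}
Suppose that the steps $\rho_b$ are nonincreasing and that each is determined before its block starts. Suppose also that $h=1$, or that $\sqrt h\le\rho_bm$ for all $b$. Then, for every fixed $u\in\K$,
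\[
\E\sum_{t=1}^T\big(f_t(S_t)-f_t(u)\big)\le\E\Big[\frac1{2\rho_M}+301\sum_{b=1}^M\rho_bC_b\Big].
\]
\end{lemma}
\begin{proof}
Fix block $b$, and let $G_b$ be its gradient sum. Sums marked ``lost'' run over its lost segments. At most one of the vectors $Z'$ is nonzero, and $\|w_b-u\|\le1$. Lemmas~\ref{lem:variance} and~\ref{lem:profit} therefore give
\begin{align*}
\ip{G_b-\E_b\widehat G_b}{w_b-u}&\le\rho_bm\sum_{\rm lost}(1+Q/2),\\
\tfrac{\rho_b}2\,\E_b\|\widehat G_b\|^2&\le\rho_b\|G_{\rm fin}\|^2+24\rho_bm\sum_{\rm lost}Q,\\
-100\rho_bm\sum_{t\in\text{block }b}\ip{g_t}{y_t}&\le200\rho_bm-25\rho_b\|G_{\rm fin}\|^2+\rho_bm\sum_{\rm lost}\big(300(r(n)+1)-25Q\big).
\end{align*}
When we add the right-hand sides, $\|G_{\rm fin}\|^2$ and each $Q$ receive negative coefficients. The total is thus at most $301\rho_bC_b$. By~\eqref{eq:surrogate},
\[
\sum_{t\in\text{block }b}\big(f_t(S_t)-f_t(u)\big)\le\E_b\Big[\ip{\widehat G_b}{w_b-u}-\tfrac{\rho_b}2\|\widehat G_b\|^2\Big]+301\rho_bC_b .
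\]
Projection does not increase the distance to $u$, so the bracket is at most $(\|w_b-u\|^2-\|w_{b+1}-u\|^2)/(2\rho_b)$. The steps are nonincreasing and the diameter is 1, so these quantities sum to at most $1/(2\rho_M)$.
\end{proof}

\paragraph{Proof of the upper bound in Theorem~\ref{thm:main}.} For $B\le5$, use~\eqref{eq:restart}. For $B\ge6$, put $V=T(1+k\Lambda/B)$ and $\rho_b=V^{-1/2}$. Let $m$ be the smallest power of two that is at least $6T/B$. Let $h$ be the largest power of two that is at most $\max\{1,T^2/(B^2V)\}$.

The number of backups is at most $3(B/6+1)\le B$. We have $h\le m$ because $V\ge T$. If $h>1$, then $\sqrt h\le T/(B\sqrt V)\le\rho_bm$. So Lemma~\ref{lem:master} applies.

Let $\mu=\min\{B,T/k\}\ge1$. From $h\ge\max\{1,T^2/(2B^2V)\}$ and $\Lambda\le B$, we get
\[
\frac T{kh}\le\min\Big\{\frac Tk,\ \frac{2B^2}k+2B\Lambda\Big\}\le4\mu^2 .
\]
The logarithm in~\eqref{eq:C} is thus at most $\log_2(10\mu^2)\le4\Lambda$. Since $m\le12T/B\le2T$, we have $\sum_bC_b\le48V$. Lemma~\ref{lem:master} with $u=S^*$ gives $\E R_T=O(\sqrt V)$. \qed

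\paragraph{Proof of Theorem~\ref{thm:anytime}.} Take $h=1$. Put $\widehat C_b=m+m^2(r(n)+1)/n$ if the snapshot of block $b$ falls in a lost segment of length $n$, and $\widehat C_b=m$ otherwise. The worker knows $\widehat C_b$ at the commit, and saves the running total with the anchor. It uses
\[
\rho_b=\Big(3m^2+\sum_{a<b}\widehat C_a\Big)^{-1/2}.
\]
We have $\E_b\widehat C_b=C_b$. Also $\widehat C_b\le3m^2$, because $r(n)\le n$. With $A_b=\sum_{a\le b}\widehat C_a$, it follows that
\[
\rho_b\widehat C_b\le\widehat C_b/\sqrt{A_b}\le2(\sqrt{A_b}-\sqrt{A_{b-1}}).
\]
Jensen's inequality now gives
\[
\E\sum_b\rho_bC_b=\E\sum_b\rho_b\widehat C_b\le2\Big(\sum_bC_b\Big)^{1/2},\qquad
\E\frac1{\rho_M}\le\Big(3m^2+\sum_bC_b\Big)^{1/2}.
\]
Lemma~\ref{lem:master} and~\eqref{eq:C} yield the regret bound.

Finally, let $m\ge4$, $T\ge m^2$, and $B=3\lceil T/m\rceil$. Then $B\le T$ and $3T/B\le m\le6T/B$. If $T/k\le B$, then $\log_2(2T/k)=\Lambda$. Otherwise,
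\[
km\log_2(2T/k)=km\Lambda+km\log_2\frac T{kB}\le km\Lambda+\frac{mT}B\le km\Lambda+T .
\]
In both cases the regret is $O(\sqrt{T(1+k\Lambda/B)})$, which is optimal by Theorem~\ref{thm:main}. \qed

\section{Proof of the Lower Bound in Theorem~\ref{thm:main}}\label{app:lower}

Project $\K$ onto the line through the endpoints of a diameter, and rescale. It then suffices to consider states $x_t\in[-1,1]$ and losses $f_t(x)=-\xi_tx$ with $\xi_t\in\{-1,0,1\}$. The regret in the original problem is $HD/2$ times the regret in this one. For either sign $\sigma$,
\begin{equation}\label{eq:sign}
R_T\ge\sum_t\xi_t(\sigma-x_t).
\end{equation}
By H\"older's inequality, a sum $A$ of $j$ independent uniform signs satisfies
\begin{equation}\label{eq:khin}
\E|A|\ge(\E A^2)^{3/2}/(\E A^4)^{1/2}\ge\sqrt{j/3}.
\end{equation}
Uniform signs therefore force $\E R_T\ge\sqrt{T/3}$, and it remains to prove the bound $\Omega(\sqrt{kT\Lambda/B})$. Our random input will not depend on the worker. We may thus fix the worker's random bits and treat it as deterministic.

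\paragraph{The input.} The idea is to hide a bias just before each failure, on many time scales at once. Let $M=\lceil k/2\rceil$, so that $2M\le T$. Let $J\ge0$ be the largest integer with $4^J\le\min\{B,T/(2M)\}$. Put
\[
\lambda=J+1,\qquad h=\Big\lfloor\frac T{2M4^J}\Big\rfloor,\qquad n=4^Jh,\qquad\delta=\frac{2^J}{64\sqrt{\lambda B}}\le\frac1{64}.
\]
Then $T/(4M)\le n\le T/(2M)$. Also $4^\lambda>\frac12\min\{B,T/k\}$, so $\Lambda<2\lambda+2\le4\lambda$.

A \emph{frame} has $2n$ rounds and is described by a time $\nu$ and signs $\xi_1,\dots,\xi_{2n}$. Under the reference law $P_0$, the signs are uniform and independent of each other and of $\nu$. The time $\nu$ is $\infty$ with probability $\frac12$, and is otherwise uniform on $\{n+1,\dots,2n\}$. For $n<s\le2n$, define
\[
A_{s,i}=\sum_{s-4^ih<t\le s}\xi_t,\qquad Y_s=\sum_{i=0}^J2^{-i}\sgn A_{s,i},\qquad Y_\infty=0,
\]
where $\sgn0=0$. We have $|Y_s|\le2$ and $\E_0Y_s=0$. For $\sigma=\pm1$, let $P_\sigma$ be the law with density $1+\sigma\delta Y_\nu$ with respect to $P_0$.

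Draw $\sigma$ uniformly, and then draw $M$ independent frames from $P_\sigma$. In round $t$ of a frame, the loss is $-\xi_tx$ if $t\le\nu$, and zero otherwise. A failure occurs after round $\nu$ if $\nu$ is finite, and also between consecutive frames. Any rounds after the last frame have zero loss. There are at most $2M-1\le k$ failures.

\paragraph{Information in a frame.} Fix a frame and the contents of storage at its start, when the memory is empty. The \emph{uninterrupted run} is the worker's execution on $\xi_1,\dots,\xi_{2n}$ with no failure. It agrees with the actual run through round $\nu$. Let $\bar N$ be the expected number of backups in the uninterrupted run under uniform signs. The next lemma must account for the fact that the absence of a backup also conveys information.

\begin{lemma}\label{lem:info}
There is a function $\mathcal V$ of the frame that determines the storage at the end of the frame and satisfies
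\[
\E_0\big[\E_0[Y_\nu\mid\mathcal V]^2\big]\le32\lambda4^{-J}\bar N .
\]
\end{lemma}
\begin{proof}
All probabilities are under $P_0$, and $\F_t$ is generated by $\xi_1,\dots,\xi_t$. We proceed in three steps: (i) bound the information in one prefix, (ii) define $\mathcal V$, and (iii) sum over the backups.

(i) If the window of $A_{s,i}$ lies entirely after round $t$, then $\E[\sgn A_{s,i}\mid\F_t]=0$. So for $t\le s$,
\[
|\E[Y_s\mid\F_t]|\le\psi(s-t),\qquad\text{where }\psi(a)=\sum_{0\le i\le J:\ 4^ih>a}2^{-i}.
\]
If $i$ is the smallest index in this sum, then $\psi(a)\le2^{1-i}$. At most $4^ih$ integers $a\ge0$ have that smallest index. Hence
\begin{equation}\label{eq:psi}
\sum_{a\ge0}\psi(a)^2\le4h\lambda .
\end{equation}

(ii) We define stopping times of the uninterrupted run, starting from $\tau_0=0$. Given a finite $\tau_j$, let $\tau'$ be the first backup time after $\tau_j$. Let $\tau''$ be the least $t\le2n$ with $\Pr(\tau'\le t\mid\F_{\tau_j})>\frac12$. Either time is $\infty$ if it does not exist. Put $\tau_{j+1}=\min\{\tau',\tau''\}$. If $\tau_j=\infty$, put $\tau_{j+1}=\infty$.

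Every backup time is one of the $\tau_j$. If $\tau''$ is finite, then $\tau_{j+1}$ is a backup time with conditional probability more than $\frac12$. If $\tau''$ is infinite, then $\tau_{j+1}$ is a backup time whenever it is finite. Therefore
\begin{equation}\label{eq:count}
\sum_{j\ge1}\Pr(\tau_j<\infty)\le2\bar N .
\end{equation}
Moreover, on $\{\tau_j\le s\}$, the probability $\pi_{j,s}=\Pr(\tau_{j+1}>s\mid\F_{\tau_j})$ is at least $\frac12$ if $s<\tau''$, and is zero otherwise.

Let $\mathcal V_s=(j,\xi_1,\dots,\xi_{\tau_j})$, where $j$ is the index with $\tau_j\le s<\tau_{j+1}$. Put $\mathcal V=(\nu,\mathcal V_{\min\{\nu,2n\}})$. This determines all backups through round $\nu$. After that round the memory is erased and the losses are zero, so $\mathcal V$ also determines the remaining backups of the frame.

(iii) Let $X_{j,s}=\one\{\tau_j\le s\}\,\E[Y_s\mid\F_{\tau_j}]$, so that $X_{0,s}=0$. On the event $\tau_j\le s<\tau_{j+1}$,
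\[
\E[Y_s\mid\mathcal V_s]=\frac{\E[Y_s\one\{\tau_{j+1}>s\}\mid\F_{\tau_j}]}{\pi_{j,s}}
=\frac{X_{j,s}-\E[X_{j+1,s}\mid\F_{\tau_j}]}{\pi_{j,s}} .
\]
Given $\F_{\tau_j}$ with $\tau_j\le s$, this event has probability $\pi_{j,s}\in\{0\}\cup[\frac12,1]$. By Jensen's inequality,
\[
\E\big[\E[Y_s\mid\mathcal V_s]^2\big]\le2\sum_{j\ge0}\E\big(X_{j,s}-\E[X_{j+1,s}\mid\F_{\tau_j}]\big)^2\le8\sum_{j\ge1}\E X_{j,s}^2 .
\]
By~\eqref{eq:psi}, $\sum_sX_{j,s}^2\le4h\lambda\,\one\{\tau_j<\infty\}$. Together with~\eqref{eq:count}, this bounds the sum over $s$ of the left-hand side by $64h\lambda\bar N$. Finally, $\nu$ is independent of the signs, each finite value of $\nu$ has probability $1/(2n)$, and $n=4^Jh$.
\end{proof}

\paragraph{Proof of the lower bound.} We first show that storage reveals little about $\sigma$. Put $\widehat Y=\E_0[Y_\nu\mid\mathcal V]$. Under $P_\sigma$, the law of $\mathcal V$ has density $1+\sigma\delta\widehat Y$ with respect to its law under $P_0$. The KL divergence between its laws under $P_+$ and $P_-$ is at most their $\chi^2$ divergence, which is
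\[
\E_0\frac{4\delta^2\widehat Y^2}{1-\delta\widehat Y}\le8\delta^2\,\E_0\widehat Y^2\le256\,\delta^2\lambda4^{-J}\bar N .
\]
Apply this to each frame in turn. The values of $\mathcal V$ in the earlier frames determine the frame's initial storage, and hence its $\bar N$. Under $P_+$, a frame has $\nu=\infty$ with probability $\frac12$, and its signs are then uniform. Its conditional expected number of backups is thus at least $\bar N/2$. So the expectations of $\bar N$ over all frames sum to at most $2B$.

By the chain rule, the KL divergence for the whole sequence of values $\mathcal V$ is at most $512\delta^2\lambda4^{-J}B=\frac18$. By Pinsker's inequality, the total variation distance is at most $\frac14$, and the same holds for every prefix of the sequence. For a given frame, let $\bar\sigma$ be the conditional mean of $\sigma$ given the earlier values of $\mathcal V$. Since $\sigma$ is uniform, $\E|\bar\sigma|$ equals the total variation distance for that prefix. Hence $\E|\bar\sigma|\le\frac14$.

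We next bound the contribution of this frame to~\eqref{eq:sign}. Sums over $t\le\nu$ are restricted to the frame. For the comparator, \eqref{eq:khin} gives
\[
\E\Big[\sigma\sum_{t\le\nu}\xi_t\Big]=\delta\,\E_0\Big[Y_\nu\sum_{t\le\nu}\xi_t\Big]=\frac\delta2\sum_{i=0}^J2^{-i}\,\E_0|A_{2n,i}|\ge\frac{\delta\lambda\sqrt h}{2\sqrt3}.
\]
For the worker, condition on the earlier values of $\mathcal V$. The frame then has density $1+\bar\sigma\delta Y_\nu$. For $t\le\nu$, the state $x_t$ is that of the uninterrupted run, which is $\F_{t-1}$-measurable. Under $P_0$, the terms $\xi_tx_t$ of that run are martingale differences bounded by 1, and those before the window of $A_{s,i}$ are independent of $A_{s,i}$. Cauchy--Schwarz on the terms inside the window gives
\[
\Big|\E_0\Big[\sgn A_{s,i}\sum_{t\le s}\xi_tx_t\Big]\Big|\le2^i\sqrt h .
\]
Since $\E_0\sum_{t\le\nu}\xi_tx_t=0$, the conditional mean of $\sum_{t\le\nu}\xi_tx_t$ is at most $|\bar\sigma|\,\delta\lambda\sqrt h/2$.

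Each frame thus contributes at least $\frac12(\frac1{\sqrt3}-\frac14)\delta\lambda\sqrt h\ge\delta\lambda\sqrt h/7$ in expectation. Summing over the frames,
\[
\E R_T\ge\frac M{448}\sqrt{\frac{\lambda n}B}\ge\frac1{896}\sqrt{\frac{\lambda MT}B}=\Omega\Big(\sqrt{\frac{kT\Lambda}B}\Big).
\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}

\paragraph{Upper bound.} Let $H=D=1$. In view of~\eqref{eq:restart}, it suffices to achieve regret $O(\sqrt T+k\sqrt{T/B})$. Put $m=\lceil2T/B\rceil$. Storage holds a point $w\in\K$, a step size $\eta\in[0,m^{-1/2}]$, and the number of backups issued.

A \emph{phase} starts in round 1, after each backup, and after each failure. Within a phase, the worker outputs $\Pi(z_t)$ with $z_t=w-\eta G$, where $G$ is the sum of the phase's surrogate gradients so far. The phase is \emph{completed} as soon as it has $m$ rounds or $\|G\|\ge3\sqrt m$. Thus $\|G\|\le4\sqrt m$ at all times. By~\eqref{eq:surrogate} and the identity $2\sum_{s<t}\ip{g_s}{g_t}=\|G\|^2-\sum_t\|g_t\|^2$, the regret against $u$ in a phase of length $n$ is at most
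\[
\ip G{w-u}+\eta c,\qquad\text{where }c=\tfrac12(n-\|G\|^2)\in[-8m,m/2].
\]
At most $k+1$ phases are not completed, and each of them costs at most $5\sqrt m$.

On completing a phase, the worker replaces $w$ by $\Pi(w-G/(4\sqrt{mB}))$. It replaces $\eta$ by $\eta-c/(8m^{3/2}\sqrt B)$, clipped to $[0,m^{-1/2}]$, and issues a backup. After the $B$-th backup, it stops using phases. From then on it runs projected SGD with step $m^{-1/2}$, restarting after each failure.

Projected gradient descent with constant step $\rho$, diameter $\Delta$, and at most $N$ gradients of norm at most $\Gamma$ has regret at most $\Delta^2/(2\rho)+\rho N\Gamma^2/2$~\cite{Zin03}. This gives $4\sqrt{mB}$ for the updates of $w$ and $8\sqrt{mB}$ for those of $\eta$. Comparing $\eta$ with the two endpoints of its range, we find that the completed phases cost at most
\[
12\sqrt{mB}+\min\Big\{0,\ m^{-1/2}\sum_{\rm completed}c\Big\}.
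\]
Suppose that the $B$-th backup is issued. The later rounds cost at most
\[
\frac{(k+1)\sqrt m}2+\frac T{2\sqrt m}\le\frac{(k+1)\sqrt m}2+\frac{B\sqrt m}4 .
\]
At most $T/m\le B/2$ phases have $m$ rounds, so at least $B/2$ completed phases have $\|G\|^2\ge9m$. Hence $\sum c\le(T-9mB/2)/2\le-2mB$, and the minimum above absorbs the term $B\sqrt m/4$. Whether or not that backup is issued, we obtain $R_T=O(\sqrt{mB}+k\sqrt m)$. This is the required bound, since $m\le3T/B$.

\paragraph{Lower bound.} We use the one-dimensional setting of Appendix~\ref{app:lower}, which already gives the term $\sqrt T$. Take $400B$ blocks of $m=\lfloor T/(400B)\rfloor$ rounds, followed by zero losses. Draw a uniform sign $\sigma$. We build a random input by simulating the deterministic worker.

At the start of a block, let $\mathcal A$ be the set of sign sequences on which the worker, from its current configuration, issues no backup during the block. Let $p$ be the probability of $\mathcal A$ under uniform signs, and write $\E_0$ for expectation under uniform signs. Call the block \emph{quiet} if $p\ge0.99$. We \emph{attack} each quiet block until $k$ blocks have been attacked. All other blocks receive uniform signs and no failure, and contribute zero to~\eqref{eq:sign} in expectation.

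In an attacked block, put $X=\sum_t\xi_t$ and $\varphi=\frac12(\sgn X-\E_0[\sgn X\mid\mathcal A])$. Draw the signs with density $\one_{\mathcal A}(1+\sigma\varphi)/p$, and cause a failure at the end of the block. This is a valid density, since $|\varphi|\le1$ and $\E_0[\varphi\one_{\mathcal A}]=0$. The attack leaves storage unchanged and erases the memory. By induction, the sequence of the worker's configurations at the starts of blocks is independent of $\sigma$.

We have $\E_0[|X|\one_{\mathcal A^c}]\le\sqrt m/10$ by Cauchy--Schwarz. Both $X$ and $\sum_t\xi_tx_t$ have mean zero and second moment at most $m$ under uniform signs. In the same way, then, $|\E_0[X\one_{\mathcal A}]|$ and $|\E_0[\one_{\mathcal A}\sum_t\xi_tx_t]|$ are at most $\sqrt m/10$. Averaging over $\sigma$ and using~\eqref{eq:khin}, an attacked block contributes
\[
\frac1p\,\E_0\Big[\one_{\mathcal A}\Big(\varphi X-\sum_t\xi_tx_t\Big)\Big]\ge\frac{\sqrt m}p\Big(\frac12\Big(\frac1{\sqrt3}-\frac2{10}\Big)-\frac1{10}\Big)\ge\frac{\sqrt m}{12}.
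\]

A block that is not quiet contains a backup with conditional probability more than $0.01$. The expected number of such blocks is therefore at most $100B$. By Markov's inequality, at least $200B$ blocks are quiet with probability at least $\frac12$. The expected number of attacks is thus at least $\frac12\min\{k,B\}$, and some input forces regret $\Omega(\min\{k,B\}\sqrt{T/B})$.

This proves the theorem for $k\le B$. If $k>B$, the worker also obeys the budget $B'=\min\{k,\lfloor T/400\rfloor\}\ge B$, and $B'\ge k/800$. The bound for $B'$ is $\Omega(\sqrt{B'T})=\Omega(\sqrt{kT})$. \qed

\end{document}
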